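# Minimum Cycle Bases of Minor-Free Graphs in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

We study minimum cycle bases of graphs that have non-negative edge weights and exclude a fixed minor. For planar graphs the problem is solvable in nearly linear time. To our knowledge, no subquadratic algorithm was known even for graphs on the torus or graphs of treewidth three.

We give a Monte Carlo algorithm with running time O(n^{3/2} log² n) for simple n-vertex graphs, undirected or directed, that exclude any fixed minor. It does not use fast matrix multiplication. The basis is returned in O(n log n) space, and each of its cycles can be listed in time proportional to its number of edges. For undirected graphs we also obtain deterministic algorithms, running in O(n² log n) time for a fixed excluded minor and in linear time for fixed treewidth.

Finally, we show that an O(n^α) algorithm for unweighted K₁₂-minor-free graphs would compute the rank of an N × N matrix over F₂ in time O(N^{2α}). So the planar bound cannot extend to all excluded minors unless rank can be computed in nearly quadratic time.

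Categories and Subject Descriptors: G.2.2 [Discrete Mathematics]: Graph Theory—Graph Algorithms

General Terms: Algorithms, Theory

Additional Key Words and Phrases: minimum cycle basis, excluded minor, treewidth, nested dissection

## 1. INTRODUCTION

Let G = (V, E) be a connected graph with n vertices, m edges and non-negative edge weights. If G is undirected, a *cycle* is an edge set with even degree at every vertex, regarded as a vector over F₂. If G is directed, a cycle is a circulation with entries in {−1, 0, 1}, regarded as a vector over Q. The weight of a cycle is the total weight of the edges it uses. A *minimum cycle basis* (MCB) is a set of cycles of least total weight that is a basis of the space spanned by all cycles. Such bases are used in circuit analysis, structural engineering, chemistry and surface reconstruction; see the survey by Kavitha et al. [2009].

Horton [1987] showed that an MCB can be selected from O(mn) candidate cycles. Mehlhorn and Michail [2009] made the selection by labelling shortest path trees, and obtained a deterministic O(m²n/log n + n²m) algorithm for undirected graphs. They singled out sparse graphs as the case that matters, and asked for asymptotically smaller candidate sets and cheaper label computations. Amaldi et al. [2010] improved the deterministic bound to O(m²n/log n). Amaldi et al. [2009] gave a Monte Carlo algorithm with running time O(m^ω), where ω is the exponent of matrix multiplication. It is now known that ω ≤ 9/4 [OpenAI 2026; Li 2026].

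Planar graphs are much better understood. They have an MCB whose cycles are nested [Hartvigsen and Mardon 1994], and this led to running times O(n^{3/2} log n) [Wulff-Nilsen 2009] and O(n log⁴ n) [Borradaile et al. 2015]. These algorithms return the basis implicitly, since its cycles can have Θ(n²) edges in total. For treewidth two, linear time suffices [Doerr et al. 2014].

Nesting already fails on the torus. For graphs on an orientable surface of genus g, Borradaile et al. [2017] gave a deterministic O(n^ω + 2^{2g}n² + m) algorithm, and identified the linear algebra as its bottleneck. For general minor-closed classes we know of no bound better than those for arbitrary sparse graphs.

*Our results.* Let G exclude the complete graph K_h as a minor.

1. An MCB of G, undirected or directed, can be computed with high probability in time h^{O(1)} m^{3/2} log² m (Theorems 5.3 and 5.5). For simple graphs m ≤ h^{O(1)} n. This covers all surfaces, orientable or not, with polynomial dependence on the genus.
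2. If G is undirected, an MCB can be computed deterministically in time h^{O(1)} m² log m (Theorem 5.4).
3. For an undirected graph given with a tree decomposition of width k, an MCB can be computed deterministically in time O(k⁷m) (Theorem 6.1).
4. Computing the rank of an N × N matrix over F₂ reduces to the MCB problem on an unweighted K₁₂-minor-free graph of size O(N²) (Theorem 7.1).

All three algorithms return the basis implicitly, with the weight of each cycle, and can list a cycle in time proportional to its number of edges. In unweighted graphs an MCB has O(m log m) edges in total [Rizzi 2009], so the first two can then write it out within their time bounds.

Separators alone do not give the first result. A separator with √n vertices has about n pairs of vertices, and the cycles crossing it may use a different path for each pair. The two sides then appear to interact in a space of dimension n. We show that, modulo cycles the greedy algorithm has already spanned, the relevant paths generate a space of dimension only O(√n). This makes nested dissection possible.

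Section 2 fixes notation and reviews the techniques we build on. Section 3 constructs the candidate set, and Section 4 gives the dimension reduction. Section 5 describes the algorithm. Sections 6 and 7 treat bounded treewidth and matrix rank, and Section 8 lists open problems.

## 2. PRELIMINARIES AND RELATED WORK

We allow parallel edges but no loops. Vertices of degree one lie on no cycle, so we assume there are none. We replace each weight w(e) by the pair (w(e), 1) and compare pairs lexicographically. All weights are then positive, and an MCB for the new weights is an MCB for the old ones. Shortest paths need not be unique. Adding or comparing weights takes constant time, as do operations on words of O(log m) bits.

Fix an orientation of the edges and a field F. Unless stated otherwise, F is arbitrary. For a walk W, let [W] ∈ F^E count forward minus backward traversals of each edge, and let w(W) be its weight with multiplicities. A *circuit* is a non-empty closed walk that repeats no vertex or edge. For a subgraph H, define

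Z_t(H) = span{ [W] : W is a closed walk in H with w(W) ≤ t },

and define Z_{<t}(H) in the same way with strict inequality.

A closed walk that is not a circuit either has vector zero or splits into two lighter closed walks. Hence Z_t(H) is spanned by circuits of weight at most t. A set of closed walks is *complete* if, for every t, its members of weight at most t span Z_t(G).

**Lemma 2.1.** *Sort a complete set by weight, breaking ties in any way. Select each member whose vector is not spanned by its predecessors. The selected walks are circuits and form an MCB.*

*Proof.* A member of weight t that is not a circuit lies in Z_{<t}(G) and is not selected. Exactly dim Z_t(G) selected walks have weight at most t. Every cycle of weight at most t is a sum of edge-disjoint circuits, so it lies in Z_t(G). Therefore no cycle basis has more than dim Z_t(G) members of weight at most t. Its i-th lightest member thus weighs at least as much as the i-th selected walk. □

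### 2.1 Previous algorithms

Horton's candidates consist of an edge and the shortest paths from a root to its ends. In de Pina's approach [1995], independence is certified by a *support vector* orthogonal to the cycles chosen so far. Mehlhorn and Michail [2009] combine the two. They label each tree path with its inner product with the support vector, after which a candidate is tested in constant time. We use their labels and their idea of packing labels into words. Randomized tests of candidates appear in [Amaldi et al. 2009].

Wulff-Nilsen [2009] restricts Horton's roots to separator vertices. We do the same, inside the dense distance graphs of Fakcharoenphol and Rao [2006] together with their external versions [Borradaile et al. 2015]. Our dimension reduction uses the Voronoi graph that Mehlhorn [1988] introduced for approximating Steiner trees.

Our pivoting rule is that of nested dissection [Lipton et al. 1979; Alon and Yuster 2013]. Those algorithms do not apply directly, because the candidate vectors lack the required sparsity and must be processed in order of weight.

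### 2.2 Decomposition trees

A *decomposition tree* is a rooted binary tree whose leaves are the edges of G. For a node x, let G_x be the subgraph formed by the m_x edges below x, and let Ḡ_x be formed by the remaining edges. The *boundary* ∂x is the set of vertices common to G_x and Ḡ_x. We write y ≤ x if y lies in the subtree of x. The *root path* of x consists of x and its ancestors.

We need two facts about K_h-minor-free graphs.

- A simple such graph with n vertices has O(h√(log h) n) edges [Kostochka 1984; Thomason 1984].
- Given non-negative vertex weights, one can find in time O(√(hn)(n + m)) a set of at most h^{3/2}√n vertices whose removal leaves components of at most half the total weight each [Alon et al. 1990].

**Lemma 2.2.** *For K_h-minor-free G, one can find in time h^{O(1)} m^{3/2} a decomposition tree with the following properties. Every child y of a node x has m_y ≤ 2m_x/3, and every node has |∂x| ≤ b√m_x, where b = O(h^{3/2}).*

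*Proof.* We work from the root, whose boundary is empty. If m_x < 128, split the edges as evenly as possible. Then |∂y| ≤ 2m_y ≤ 23√m_y for each child y.

Otherwise apply the separator theorem a constant number of times, weighting the vertices first by degree and then by membership in ∂x. This gives a set S of at most c√m_x vertices, with c = O(h^{3/2}). We can arrange that each component of G_x − S is incident with at most m_x/128 edges and contains at most |∂x|/128 boundary vertices.

Form one item from each component with its incident edges, and one from each edge inside S. Give each item the vector in R² that records its fractions of the edges and of the boundary. The squared lengths of these vectors sum to at most 1/64. Choose their signs one at a time, so that each signed vector has non-positive inner product with the current sum. The final sum has length at most 1/8.

The two signs define the two children. Each child y receives between 7/16 and 9/16 of the edges, and

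|∂y| ≤ (9/16)|∂x| + |S| ≤ (9b/16 + c)√m_x ≤ b√(7m_x/16) ≤ b√m_y

for b = max(23, 11c). The work at x is h^{O(1)} m_x^{3/2}, and the total over a level decreases geometrically with depth. □

Through the end of Section 5, O-notation hides factors polynomial in h. For this tree and every node z,

∑_{x≤z} m_x = O(m_z log m),  ∑_{x≤z} m_x^{3/2} = O(m_z^{3/2}),  ∑_{x∈P} √m_x = O(√m_z),  (1)

where P is any downward path from z.

## 3. A BALANCED COLLECTION

The construction in this section applies to any decomposition tree.

For each node x and each pair of distinct vertices of ∂x, we fix a shortest path between them in G_x and a shortest path between them in Ḡ_x, whenever these exist. They are the *inner* and *outer arcs* of x. An arc can be traversed in either direction. The only inner arc of a leaf is its edge, and the root has no arcs.

Let x have children y and y′. The three *parts* G_y, G_{y′} and Ḡ_x partition E. Let B_x = ∂y ∪ ∂y′, the set of vertices lying in at least two parts. Let D_x be the weighted multigraph on B_x whose edges are the inner arcs of y and y′ and the outer arcs of x.

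A path between vertices of B_x splits into segments, each lying in one part and joining boundary vertices of that part. So we can compute the arcs in two passes.

- Bottom-up, the inner arcs of x are shortest paths in the graph formed by the inner arcs of y and y′.
- Top-down, the outer arcs of y are shortest paths in the graph formed by the inner arcs of y′ and the outer arcs of x. The same holds with y and y′ exchanged.

We store the shortest path trees of these computations. Thus every arc, other than the inner arc of a leaf, is a *stored path* of arcs computed before it.

For each a ∈ B_x we also store a shortest path tree T_a of D_x rooted at a, subject to one tie rule. *The tree T_a uses the outer arc between a and another vertex v only if that arc is the only shortest path from a to v in D_x.* To enforce this, choose a different parent arc for v whenever possible. The work at x takes O(|B_x|³) time and the trees take O(|B_x|²) space.

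For an arc f of D_x with ends u and v, let C[a, f] be the closed walk that follows T_a from a to u, traverses f, and follows T_a from v back to a. Let t be its weight. We call it *balanced* if each of its inner arcs has weight at most t/2 and each of its outer arcs has weight strictly less than t/2.

The *candidates* of an internal node x are the balanced walks C[a, f]. A leaf with edge e has one candidate if its outer arc exists and is lighter than e, namely e followed by that arc. Let A_t(z) be the span of the candidates of weight exactly t at nodes x ≤ z.

**Lemma 3.1.** *For every node z and every t, we have Z_t(G_z) ⊆ Z_{<t}(G) + A_t(z).*

*Proof.* We use induction on the height of z. For a leaf the left side is zero. In general it suffices to consider a circuit C in G_z of weight exactly t.

Call a node x *heavy* if G_x contains a contiguous portion of C, possibly all of C, of weight greater than t/2. The node z is heavy. Choose a heavy node x ≤ z with no heavy child.

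Suppose x is a leaf with edge e. The rest of C is a path in Ḡ_x of weight less than t/2. Replacing it by the outer arc changes [C] by an element of Z_{<t}(G). The result is the candidate of x and has weight at most t, so the claim follows.

Now suppose x has children y and y′. Then C does not lie in a single part. Cut it into maximal segments, each inside one part. The segments in G_y and G_{y′} have weight at most t/2, because the children are not heavy. Those in Ḡ_x have weight less than t/2, because x is heavy.

Replace each segment by the arc of its part with the same ends. Each replacement changes the vector by an element of Z_t(G_y), Z_t(G_{y′}) or Z_{<t}(G). By induction, these spaces lie in Z_{<t}(G) + A_t(z). We obtain a closed walk C′ in D_x of weight at most t, whose inner arcs weigh at most t/2 and whose outer arcs weigh less than t/2. If w(C′) < t we are done.

Otherwise fix a vertex a ∈ B_x of C′. Since the tree paths cancel, [C′] is a signed sum of the vectors of C[a, f] over the arcs f of C′. Each C[a, f] has weight at most t, because its two tree paths are no heavier than the two portions of C′ between a and f. It remains to show that those of weight exactly t are balanced.

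The arc f satisfies the required bound, and every tree path from a to a vertex of C′ has weight at most t/2. So balance can fail only if such a tree path is a single outer arc, from a to some v, of weight exactly t/2. In that case both portions of C′ between a and v are shortest paths, and neither uses this arc. This contradicts the tie rule. □

**Corollary 3.2.** *The candidates form a complete set. For the tree of Lemma 2.2 there are O(m^{3/2}) of them, and they can be listed with their weights in time O(m^{3/2}).*

*Proof.* For completeness, apply Lemma 3.1 at the root and use induction over the finitely many circuit weights. Node x has O(|B_x|³) walks C[a, f]. Each is checked in constant time if every tree path records its weight and its heaviest inner and outer arc. Now use (1). □

A candidate is specified by a triple (x, a, f), or by a leaf. By (1), the stored trees take O(m log m) space. To list the edges of a candidate we expand its arcs recursively. If we first shortcut all stored paths that consist of a single arc, every expansion step branches. The time is then proportional to the number of edges listed. This is the *implicit form* in which we return a basis.

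## 4. A SPARSE ENCODING

We now replace each candidate by a vector supported on O(√m) variables, without changing which candidates the greedy rule selects.

Fix a non-root node y. Every component of G_y meets ∂y, because G is connected. Compute a shortest path forest of G_y with roots ∂y. For a vertex u, let c(u) be its root and let P(u) be the forest path from c(u) to u. For an edge e oriented from u to v, let W(e) be the walk consisting of P(u), then e, then P(v) reversed.

For each pair of distinct roots whose trees are joined by an edge of G_y, choose a lightest walk W(e) among the joining edges. These walks are the *links* of y, and M_y denotes their set. Contracting the trees shows that the links correspond to the edges of a simple minor of G on |∂y| vertices. Hence

|M_y| = O(|∂y|) = O(√m_y).

Define a linear map ρ_y from F^{E(G_y)} to F^{M_y} as follows. If c(u) = c(v), put ρ_y(e) = 0. Otherwise let μ be the link between c(u) and c(v). Put ρ_y(e) = μ if μ runs from c(u) to c(v), and ρ_y(e) = −μ if not. Let π be the linear map sending each link μ to [μ] ∈ F^E.

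**Lemma 4.1.** *Let Q be a walk in G_y of weight ℓ with both ends in ∂y. Then ρ_y[Q] involves only links of weight at most ℓ, and*

[Q] − π(ρ_y[Q]) ∈ Z_{2ℓ}(G_y).

*Proof.* Let Q traverse the edges e₁, …, e_s with signs ε₁, …, ε_s. The forest paths at the two ends of Q are empty and the others cancel in pairs, so [Q] = ∑ ε_i[W(e_i)].

The portions of Q before and after e_i connect the ends of e_i to ∂y. Hence w(W(e_i)) ≤ ℓ. If ρ_y(e_i) = 0, then W(e_i) is closed. Otherwise the corresponding link has the same ends as W(e_i) and is no heavier. In both cases [W(e_i)] − π(ρ_y(e_i)) is the vector of a closed walk in G_y of weight at most 2ℓ. Summing with the signs ε_i proves the lemma. □

Our set X of *variables* is the disjoint union of all sets M_y. The variables in M_y are *owned* by the parent of y, so a node x owns O(√m_x) variables. The only link of a leaf is its edge. We therefore regard E as a subset of X, and π : F^X → F^E is the identity on F^E.

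The *code* of an inner arc p of y is ρ_y[p]. The code of an outer arc is the signed sum of the codes along its stored path. Unwinding this definition, an outer arc of x is a concatenation of inner arcs of siblings of nodes on the root path of x, and its code is the signed sum of their codes.

We create two kinds of *rows* in F^X. Each belongs to a node and has a *time*.

- A candidate C of x gives a row r_C at x, the signed sum of the codes of its arcs. Its time is w(C).
- Let x be an internal non-root node with children y and y′. Each link μ ∈ M_x gives a row at x, its *definition*

  r_μ = μ − ρ_y([μ]|_y) − ρ_{y′}([μ]|_{y′}).

  Here |_y denotes restriction to the edges of G_y. The time of this row is 2w(μ).

Every row at x is supported on variables owned by the root path of x. Sort the rows by time. Break ties by a postorder of the nodes, so that descendants come first, and then arbitrarily. This also sorts the candidates by weight.

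**Lemma 4.2.** *The vector [C] of a candidate is spanned by the vectors of earlier candidates if and only if r_C is spanned by earlier rows.*

*Proof.* We first establish two properties of a row r with time t at a node x.

(a) Every variable in r is an edge, or is defined by r, or has an earlier definition.

(b) Let S be the span of the vectors of the candidates before r. If r is a definition, then π(r) ∈ S. If r = r_C, then π(r) − [C] ∈ S.

Suppose first that r = r_C and that x is internal. An inner arc of C belongs to a child y and has weight at most t/2. By Lemma 4.1, its code uses only links of y of weight at most t/2. Such a link is an edge if y is a leaf. Otherwise its definition is at y and has time at most t, so it precedes r. The difference between the vector of the arc and the image of its code lies in Z_t(G_y). This space is contained in S, by Lemma 3.1, Corollary 3.2 and the postorder.

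An outer arc of C is a concatenation of inner arcs, each of weight strictly less than t/2. By Lemma 4.1, the links in its code are edges or have definitions with time less than t. The corresponding difference lies in Z_{<t}(G) ⊆ S.

If x is a leaf, this last argument covers its outer arc, and its edge is encoded exactly.

Suppose finally that r = r_μ. The walk μ splits into subwalks of weight at most t/2, each lying in the subgraph of one child and joining boundary vertices of that child. The argument for inner arcs applies to each subwalk. This proves (a) and (b).

Now fix a candidate C. Let R be the span of the earlier rows, S the span of the vectors of the earlier candidates, and j the number of earlier definitions. By (b) and induction along the list, π(R) = S. Using (b) once more, r_C ∈ R implies [C] ∈ S. This is one direction of the lemma.

For the converse we count dimensions. By the direction just proved, every earlier candidate that enlarged the span of the candidates also enlarged the span of the rows. By (a), every definition contains a variable that occurs in no earlier row, so it too enlarged the span of the rows. Hence dim R ≥ dim S + j, which gives dim(R ∩ ker π) ≥ j.

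Let U be the coordinate subspace of the edges and the j links defined so far. By (a), R ⊆ U and r_C ∈ U. Since π maps U onto F^E, we have dim(U ∩ ker π) = j. Therefore U ∩ ker π ⊆ R.

If [C] ∈ S, then (b) gives π(r_C) = π(v) for some v ∈ R. Then r_C − v lies in U ∩ ker π ⊆ R, and so r_C ∈ R. □

## 5. THE NEW ALGORITHM

By Lemma 2.1, Corollary 3.2 and Lemma 4.2, it remains to find the rows that are independent of their predecessors. We run Gaussian elimination only on these rows. The others are rejected in constant time each, using a single support vector σ.

```
input : A K_h-minor-free graph G.
output: An MCB of G in implicit form.

Build the decomposition tree, the arcs, the links and the candidates.
Sort all candidates and definitions as in Section 4.
Choose a seed for every variable, set σ to the seeds, and compute the labels.
for each row r in sorted order do
    if r is a definition or <r, σ> ≠ 0 then
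        Reduce r and store it at the node z that owns its pivot.
        Repair(z).
        if r belongs to a candidate C then add C to the basis.
```

Fig. 1. The algorithm.

### 5.1 Elimination

Give the variables *positions* as follows. Those owned by the root get positions 1, 2, …, and the numbering at each other node continues from that of its parent. Positions along a root path are distinct. By (1), the largest position is λ = O(√m). A vector supported on a root path is kept as an array of length λ. Its *pivot* is its non-zero variable of largest position.

We maintain *stored rows* with distinct pivots, each scaled to have coefficient 1 at its pivot. To *reduce* a row at x, we subtract a multiple of the stored row with the same pivot, for as long as there is one. The vector remains supported on the root path of x. If the row is independent of the stored rows, the process ends with a new pivot, owned by some node z on this path. We scale the result and store it at z.

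We also keep its *recipe*, which consists of the original row, the multipliers and the scaling factor. Every stored row named in the recipe lies on the path from x up to z. By (1), there are O(√m_z) of them. Moreover, z stores O(√m_z) rows in total, since each has its own pivot among the variables of z.

Choose a *seed* ξ(v) for every variable v, in some vector space over F. Let σ be the assignment that agrees with ξ on the non-pivot variables and gives every stored row the value zero. It exists and is unique, because the pivots can be solved for in order of increasing position.

For any row r at x, eliminating all pivot variables from r yields a vector r*. It is supported on non-pivot variables of the root path of x, and

⟨r, σ⟩ = ⟨r*, ξ⟩.  (2)

A non-trivial combination of stored rows is non-zero at a pivot of largest position among the rows involved. So r* = 0 exactly when r is spanned by the stored rows.

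It follows that a dependent candidate is never accepted. A definition is always independent of the stored rows, by property (a) above. Thus only independent rows are reduced, whatever the seeds are.

### 5.2 Label computation

The *label* of an arc is the value of its code under σ. We keep the labels of all arcs, and their signed sums along the paths from the root of each tree T_a. The value ⟨r_C, σ⟩ of a candidate is then a signed sum of at most three stored quantities. For now we count an operation on values as one step.

**Lemma 5.1.** *If σ changes only on variables owned by x, all labels can be updated in O(m_x log m) steps.*

*Proof.* The only inner arcs affected are those of the two children of x. For a child y, give each edge e of G_y the value ⟨ρ_y(e), σ⟩. The label of an inner arc of y is the signed sum of these values along the arc.

We compute such sums for the inner arcs of all nodes in the subtree of y, bottom-up, by traversing the stored trees. The sums at y are the new labels, and the others are discarded. An internal node z costs O(|B_z|²) = O(m_z) steps.

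Outer arcs are affected only at proper descendants of x, and the trees T_a only at nodes z ≤ x. We update these top-down, again in O(m_z) steps per node. Now use (1). □

**Lemma 5.2.** *After a new row is stored at z, the assignment σ and all labels can be updated in O(m_z log² m) steps.*

*Proof.* A row stored outside the subtree of z contains no variable owned inside it. So only variables owned inside the subtree need to change. We call Repair(z), where Repair(x) does the following for an internal node x.

1. Evaluate all rows stored in the subtree of x under the current σ, using their recipes. Treat children before parents, and older rows first within a node.
2. Go through the rows stored at x in order of increasing pivot position. Subtract the current value of the row from σ at its pivot, and update the values of the rows stored at x.
3. Update the labels by Lemma 5.1.
4. Call Repair on each internal child of x.

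After step 2, all rows stored at x have value zero. They keep this value, because the remaining calls change no variable owned by the root path of x.

In step 1, consider a row stored at a node u. Its recipe has O(√m_u) terms, all evaluated before it. Its original row belongs to the subtree of u. If that row is a candidate, its value comes from the labels. If it is a definition, it has O(√m_u) entries and is evaluated directly. So all rows at u cost O(m_u) steps, and step 1 costs O(m_x log m).

Step 2 costs O(m_x), and step 3 costs O(m_x log m). Summing over x ≤ z with (1) proves the lemma. □

We now add up the running time.

The shortest path forests and the links take O(m log² m) time in total. The definitions at x take O(m_x^{3/2}) time to write down. Listing and sorting the rows takes O(m^{3/2} log m) time.

We also precompute the codes of all arcs as arrays. For the inner arcs of y, the summation in Lemma 5.1 with vectors of length |M_y| takes O(m_y^{3/2} log m) time. The outer arcs of the children of x take O(m_x λ) time. The total is O(m^{3/2} log m).

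A row that ends up at z is assembled from O(√m_z) codes or entries, and is reduced by O(√m_z) subtractions. Each of these costs O(λ). All reductions together cost

∑_z O(√m_z · √m_z · λ) = O(m^{3/2} log m).

The tests cost O(m^{3/2}) steps. By Lemma 5.2, the repairs cost

∑_z O(√m_z · m_z log² m) = O(m^{3/2} log² m)

steps, which dominates the total.

**Theorem 5.3.** *Let G be an undirected K_h-minor-free graph with non-negative edge weights, and let c be any constant. An MCB of G can be computed in implicit form in time h^{O(1)} m^{3/2} log² m, with error probability at most m^{−c}.*

*Proof.* Take F = F₂ and choose the seeds independently and uniformly from F₂^s, with s = O(log m). An operation on values then takes constant time.

The only possible error is the rejection of an independent candidate. Up to the first error, the stored rows do not depend on the seeds. By (2), each independent candidate of this error-free sequence has value zero with probability 2^{−s}. There are polynomially many candidates, so a union bound gives the claim for a suitable s. □

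**Theorem 5.4.** *An MCB of an undirected K_h-minor-free graph with non-negative edge weights can be computed in implicit form deterministically in time h^{O(1)} m² log m.*

*Proof.* Let the seed of a variable at position i be the i-th unit vector of F₂^λ. Positions on a root path are distinct, so the right side of (2) is zero only if r* = 0. Hence no test errs. With the bits packed into words, an operation on values takes O(√m/log m) time. □

### 5.3 Directed graphs

To avoid large numbers over Q, we compute modulo a random prime. The sorted list of candidates does not depend on the field. Consider the circuits selected from it over Q. Their matrix has entries in {−1, 0, 1}, so it has a non-zero maximal minor of absolute value at most m^m. This minor has at most m log₂ m prime divisors.

For every other prime p, these circuits remain independent over F_p. Rank cannot increase modulo p, so every prefix of the candidate list has the same rank over F_p as over Q. The same candidates are therefore selected over both fields.

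Choose a uniformly random prime p between m^d and 2m^d, for a sufficiently large constant d. There are Ω(m^d/log m) such primes, so p is unlikely to divide the minor. Run the algorithm over F_p with independent uniform seeds in F_p. Each test errs with probability at most 1/p. Additions and multiplications take constant time, and only one inversion is needed per stored row.

**Theorem 5.5.** *Theorem 5.3 also holds for directed graphs whose underlying undirected graph is K_h-minor-free.*

## 6. BOUNDED TREEWIDTH

When all boundaries are small we do not need the encoding of Section 4, and we can avoid sorting the candidates globally.

**Theorem 6.1.** *Let G be an undirected graph with non-negative edge weights, given with a tree decomposition of width k ≥ 1 that has O(n) bags. An MCB of G can be computed in implicit form deterministically in time O(k⁷m).*

*Proof.* Attach each edge as a leaf to a bag containing its ends. Remove the branches without edges, split nodes with more than two children, and suppress nodes with one child. In the resulting decomposition tree every boundary is contained in a bag. Section 3 gives O(k²) arcs and O(k³) candidates per node.

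Take the arcs themselves as variables, and attach the arcs of y to the tree edge between y and its parent. At each node, create a row for each candidate, the sum of its arcs. Also create a *defining row* for each arc computed there, the sum of that arc and the arcs on its stored path. Each row involves only variables on the tree edges incident with its node.

The defining rows express every arc in terms of edges, so they span the kernel of the map that sends an arc to its vector in F₂^E. Give all rows distinct *keys*, with the defining rows first and the candidates following in order of weight. Two keys can be compared in constant time. A candidate is selected by Lemma 2.1 exactly when its row is independent of all rows with smaller keys.

For adjacent nodes x and y, a *message* from x to y is a list of O(k²) vectors with keys, supported on the variables of the tree edge xy. It must satisfy the following for every key κ. The listed vectors with key less than κ span exactly those vectors that are supported on xy and generated by rows on the side of x with key less than κ.

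Suppose a vector supported on the tree edges at x is a sum of rows. Group these rows into those at x and those on the side of each neighbour. The variables interior to one side occur in no other group. So the sum of each side's group is supported on the tree edge joining that side to x. Hence, for such vectors and for every κ, each side can be replaced by its message.

To compute the message from x to y, take the rows at x and the messages from the other neighbours. Bring these vectors into echelon form, inserting them in key order and ordering the variables of xy last. Output the non-zero reduced vectors whose leading variable belongs to xy, each with the key of the vector it came from. For each κ, the vectors with smaller keys are in echelon form. So those that we output span the part of their span supported on xy, as required.

One upward and one downward pass compute all messages. A final elimination at x, using all incoming messages, decides which candidates of x are selected. Each elimination handles O(k³) vectors of length O(k²) and takes O(k⁷) time. The tree has O(m) nodes. □

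For fixed k, a tree decomposition can be found in linear time [Bodlaender 1996], so the whole algorithm is linear. The theorem also applies to the feedback vertex sets that Mehlhorn and Michail [2009] use as roots, since such a set of size k gives a tree decomposition of width at most k + 1.

## 7. A REDUCTION FROM MATRIX RANK

The planar algorithms need no Gaussian elimination. We show that adding seven vertices to a planar graph makes the problem at least as hard as computing the rank of a dense matrix.

**Theorem 7.1.** *Let A be an N × N matrix over F₂, with N ≥ 3. In time O(N²) one can construct an unweighted undirected K₁₂-minor-free graph G and an integer q such that every MCB of G contains exactly q + rank A triangles.*

*Proof.* Take a planar grid with cells (r, s), for 1 ≤ r ≤ 3N and 1 ≤ s ≤ 2N. Call the cells x_{ij} = (3i, 2j) *special*. We define three kinds of regions.

1. Each non-special cell is a region. These form four classes, according to the parities of r and s.
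2. For i < N and each j, the four cells in column 2j from x_{ij} to x_{i+1,j} form a region. These form two classes, according to the parity of i.
3. For each i, the row 3i − 1 together with the cells x_{ij} for which A_{ij} = 1 is a region. These form one class.

The boundary of every region is a circuit, and the boundaries within a class are vertex-disjoint.

Taking boundaries is an injective linear map on sets of cells. The first kind of region spans the 5N² non-special cells. Modulo these, the second kind gives N(N − 1) independent relations, which identify all special cells of a column. Modulo both, the third kind gives the rows of A. So the region boundaries span a space of dimension 6N² − N + rank A.

Subdivide every grid edge once. For each of the seven classes, add a vertex adjacent to all vertices on the boundaries of its regions. Call the result G. Deleting seven vertices makes G planar, so G has no K₁₂ minor.

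Because of the subdivision, the boundaries in a class form an induced subgraph. Hence the triangles of G are exactly those formed by a new vertex and an edge on a boundary in its class.

Project the span of the triangles onto the edges at the new vertices. For one subdivided boundary Q, its |Q| triangles have projections of rank |Q| − 1. Their only non-empty subset with zero projection is the whole set, and its sum is Q. Different regions use disjoint sets of edges at the new vertices. So the image of the projection has dimension ∑_Q (|Q| − 1), and its kernel is the span of the region boundaries.

The triangles therefore have rank q + rank A, where

q = ∑_Q (|Q| − 1) + 6N² − N.

By the proof of Lemma 2.1, the number of triangles in every MCB equals this rank. □

Thus an O(n^α) algorithm for these graphs, with α ≥ 1, computes rank in time O(N^{2α}). Our exponent 3/2 corresponds to ordinary Gaussian elimination, and any smaller exponent would yield a truly subcubic rank algorithm. This does not prove that 3/2 is optimal, since fast matrix multiplication provides such algorithms.

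## 8. CONCLUSIONS AND OPEN PROBLEMS

We showed that minimum cycle bases of graphs excluding a fixed minor can be computed, in implicit form, in randomized subquadratic time. The argument uses no embedding and no nesting of cycles. It needs only small separators and the sparsity of minors.

The first open question is the correct exponent. Theorem 7.1 suggests ω/2 as a target, but reaching it would also require faster distance computations and fewer candidates. The reduction relies on vertices of high degree added to a grid, and it says nothing against a nearly linear algorithm for fixed genus.

It would also be interesting to obtain a deterministic subquadratic algorithm for every excluded minor. For general sparse graphs, our method does not settle the request of Mehlhorn and Michail for a smaller candidate set, nor does it give a deterministic O(m^ω) algorithm.
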